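# When Do Loops Save Bits? A Sharp Window Law for Multi-Hop Recall in Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped networks are built in the hope that calling a module again can stand in for storing another one. Known approximation frontiers obtain this exchange by packing long strings into real weights, so they save no bits. We study an $L$-hop recall task in which lookups in a memorized $S$-bit table alternate with lookups in the context. We prove a *window law* for every call sequence. Up to a factor $1\pm\delta$, the task is solvable on all inputs exactly when the sequence splits into $L$ consecutive windows, each visiting modules that together store $S$ bits. Modules may be arbitrary functions of their bits, and the table may be encoded arbitrarily. Hence an untied network needs about $LS$ bits, whereas a cyclic one needs about $S$. The law assumes that state size and depth are at most a small power of the context length. It also requires either a context encoder that holds little of the table, or sparse attention together with a sufficiently large table. The second case covers causal Transformers with hard or top-$k$ attention. For constant-size ReLU modules with real weights and positional reads, we prove a counterpart in which, over a polynomial range of budgets, grouped reuse needs order $L$ times as many calls as cyclic reuse.

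## 1 Introduction

A looped network applies the same stored weights at several depths. The design underlies Universal Transformers and recurrent-depth language models (Dehghani et al., 2019; Geiping et al., 2025). Experiments suggest that it does little for memorization but helps when several steps must be chained (Saunshi et al., 2025; Zhu et al., 2025). Untied Transformers even appear to store a fact twice in order to use it at two steps (Johnston & Belrose, 2025).

Approximation theory does not yet account for this pattern. Liang & Chen (2026) prove that $J$ modules and $T$ calls approximate Lipschitz functions on $[0,1]^d$ at the sharp rate $(JT)^{-1/d}$. That rate needs order $JT$ stored bits however the weights are shared, and grouped and cyclic reuse both attain it. They leave the ranking of call sequences in models with attention open. We ask: *can a repeated call replace stored bits, and which call orders achieve this?*

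We consider a network that memorizes a table of $S$ bits and follows a chain of $L$ lookups. Each recalled value points to a context token, which determines the next address in the table. We place no restriction on how the table is distributed or coded across modules.

▷ **A sharp storage frontier.** Cut the call sequence into $L$ consecutive windows so that the poorest window visits as many stored bits as possible. This number of bits is the size of the largest usable table, up to $1\pm\delta$ (Theorem 1). The result concerns correctness on all inputs, with state size and depth small relative to the context. It holds for arbitrary attention if the context encoder holds little of the table, and for sparse attention with any encoder if the table is large enough. In particular, $L$-fold looping saves a factor of about $L$ in bits for hard-attention causal Transformers (Corollary 2). No larger saving is possible, since a loop can be unrolled.

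▷ **Call order: why cycling wins.** With equal module sizes, cycling maximizes this capacity for every $L$ at once. Repeating each module in place gains at most one module's worth of capacity over no reuse. For real weights and positional reads, the access curve of Liang & Chen restarts at every hop. With $M$ facts, a sufficiently long context and $L^2\le J\le\sqrt M$, cycling needs $\Theta(LM/J)$ calls and grouped reuse needs $\Theta(L^2M/J)$ (Theorem 3).

## 2 Background and Related Work

### 2.1 Parameter sharing and stored knowledge

Language models store a roughly constant number of factual bits per parameter (Allen-Zhu & Li, 2024), with or without loops (Zhu et al., 2025). Two-hop questions can fail because the second hop begins after the layers holding the relevant fact (Biran et al., 2024). Sharing layers improves such composition (Wang et al., 2024), and Csordás et al. (2024) compare grouped with interleaved sharing. The idea that untied models must duplicate facts comes from this empirical work. Our contribution is to prove, for one task, that no encoding avoids the duplication.

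### 2.2 Theoretical perspectives on repeated lookups

Digit extraction from real weights gives fast approximation rates for deep, repeated and affinely tied networks (Yarotsky, 2018; Zhang et al., 2023; Zhang, 2026). Liang & Chen (2026) determine the rate for every call sequence through the area $W$ under its access curve. These constructions make essentially one lookup per input, and their lower bounds charge for the target's information once. Our bounds charge for the same information $L$ times.

**Table 1:** Effect of reuse. The last two rows require the hypotheses of the stated theorems.

| Work | Task | Storage | Grouped reuse | Cyclic reuse |
|---|---|---|---|---|
| Liang & Chen (2026) | Lipschitz approximation | $J$ real modules | error $(JT)^{-1/d}$ | error $(JT)^{-1/d}$ |
| Theorem 1 | $L$-hop recall | $J$ modules of $b$ bits | at most about $b\lceil J/L\rceil$ table bits | about $b\min\{J,\lfloor T/L\rfloor\}$ table bits |
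| Theorem 3 | $L$-hop recall | $J$ real modules | $\Theta(L^2M/J)$ calls | $\Theta(LM/J)$ calls |

Pointer chasing is the standard source of round lower bounds (Nisan & Wigderson, 1993). For Transformers it gives depth bounds when all functions are supplied in the prompt (Sanford et al., 2024; Chen et al., 2024). Chung et al. (2020) alternate input lookups with a random oracle to bound parallel rounds. Our task has a similar shape, but the table is available only through an arbitrary encoding, and the quantity bounded is its size.

The proofs combine established tools:

- compression arguments against preprocessing (Yao, 1990);
- density-restoring partitions (Göös et al., 2017; Coretti et al., 2018);
- the row-and-column argument for generalized addressing (Babai et al., 2003);
- the observation behind cell sampling that many queries share their probes (Panigrahy et al., 2010);
- information dispersal (Rabin, 1989).

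## 3 Looped Networks with Context Reads

Logarithms are binary, $M,N\ge2$ are powers of two, and $[N]=\{0,\dots,N-1\}$.

**Facts and hops.** A table $F:\mathbb Z_M\to[N]$ has $S=M\log N$ bits. An input consists of a query $q\in\mathbb Z_M$ and a context $X=(X_1,\dots,X_L)$ with $X_\ell:[N]\to\mathbb Z_M$. The context thus has $LN$ tokens. Starting from $p_0=0$, put

$$u_\ell=X_\ell(p_{\ell-1}),\qquad a_\ell=q+u_\ell,\qquad p_\ell=F(a_\ell). \tag{1}$$

The answer is $p_L$.

**Modules and calls.** A sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ visits each of $J$ modules. Module $j$ stores $w_j(F)\in\{0,1\}^{b_j}$. The context is presented through an encoding $E=E(F,X)$. From an initial state $z_0=z_0(F,q)$, call $t$ computes

$$y_t=\mathrm{Read}_t(z_{t-1},E),\qquad z_t=G_t(w_{\sigma_t},z_{t-1},y_t). \tag{2}$$

States $z_t$ and replies $y_t$ have $m$ bits, and the output is a fixed function of $z_T$. A *design* specifies all these maps before $F$ is known. They may be arbitrary functions, so a module can be an MLP, a mixture of experts or a memory layer. A learned readout counts as a last module. A design *solves* the task if it is correct for all $F,q,X$.

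**Access to the context.** Fix $\delta\in(0,1)$ and put $c=\delta/(16\log(4/\delta))$. We consider two conditions.

- **Light encoder (LE).** $E=(X,w_0(F))$, where $w_0$ has at most $\delta S/4$ bits. Reads are unrestricted. This includes softmax cross-attention to any encoder, provided the encoder and attention weights carry at most that many bits about $F$.
- **Sparse reads (SR).** $E$ is an arbitrary function of $(F,X)$ with $b_E$ bits. For each $t$ and each value of $E$, the map $\mathrm{Read}_t(\cdot,E)$ takes at most $R$ values. Moreover, $L\le c\log N$ and $b_ER^TN^L\le M^{1/100}$.

**Window capacity.** For an interval $I$ of calls, let $B(I)$ be the sum of $b_j$ over the *distinct* modules visited in $I$. Define

$$C_L(\sigma)=\max_{I_1,\dots,I_L}\ \min_\ell B(I_\ell), \tag{3}$$

where the maximum is over partitions of the calls into $L$ consecutive intervals. Set $C_L(\sigma)=0$ if $T<L$.

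## 4 The storage frontier of multi-hop recall

**Theorem 1** (Window law). *There is an absolute constant $A$ and, for every $\delta\in(0,1)$, a threshold $N_0$ with the following property. Suppose that*

$$N_0\le N\le M,\qquad m\ge A\log(MT),\qquad m(T+L)\le N^c. \tag{4}$$

*Then, for every call sequence and all module sizes:*

1. *If a design satisfying (LE) or (SR) solves the task, then $C_L(\sigma)\ge(1-\delta)S$.*
2. *If $C_L(\sigma)\ge(1+\delta)S$, then some design solves the task. It uses $E=X$, reads one token per call, and applies the same function at every call of a given module.*

**Trading calls for bits.** A module called $k_j$ times meets at most $\min\{k_j,L\}$ windows. Part 1 therefore implies

$$\sum_j b_j\min\{k_j,L\}\ge(1-\delta)LS. \tag{5}$$

At $L=1$, reuse contributes nothing. For larger $L$, each of a module's first $L$ calls can be worth a separate copy. An untied network needs $(1-\delta)LS$ bits, whatever its layer sizes and whatever depth it uses within (4). The dependence between hops is essential, since $L$ addresses known in advance and held in the state could share one window.

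**Causal Transformers.** Place the query token after the context. Consider $T$ layers with $H$ heads, in which each head at the query position attends to at most $k$ tokens. Attention at other positions is unrestricted, and *every* token passes through *every* layer. Let $m$ bound the bits in $kH+1$ token states with their positions. Assume that each layer's attention-selection weights occupy at most $N$ bits.

**Corollary 2** (Looping saves a factor $L$). *Assume (4), $L\le c\log N$ and $M\ge N^{100(2kHT+L+3)}$. Every untied Transformer of this kind that solves the task stores at least $(1-\delta)LS$ bits. If $T=JL$, a block of $J$ one-head hard-attention layers, with constant-depth ReLU feedforward maps, solves it in $L$ cycles. Its nonzero weights occupy at most $(1+\delta)S$ bits.*

For fixed $T,H,k,L$, these hypotheses allow the state size, context length and table size to be polynomially related.

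### 4.1 Proof scheme

**Upper bound.** Spread a Reed–Solomon encoding of $F$ over the modules. Any window with enough stored symbols can accumulate a requested entry as a linear combination of them (Appendix A).

**Lower bound.** If the capacity is too small, there are $L$ windows each of which lacks part of the table until its last call. We find inputs on which every window advances the chain by at most one hop.

*(i) Reading ahead predicts a fact.* The replies so far reveal few positions of the next context segment. To get ahead, the network must have $F(a_\ell)$ among them. These positions thus form a short list of guesses for a table entry.

*(ii) Predictions compress the table.* Under (LE), one initial state and the window's weights generate lists for almost all addresses. They cannot all be correct (Appendix B).

*(iii) Sparse reads amortize the context.* Under (SR), both the state and the encoded context may carry facts from earlier layers. We construct many inputs from few states and few contexts. Describing those objects costs far less than the predictions save (Appendix C).

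## 5 How call order affects recall

**Same counts, different capacities.** Give each module $b$ bits, and let $T=rJ$. Some window has at most $\lfloor T/L\rfloor$ calls, so every sequence satisfies

$$C_L(\sigma)\le b\min\{J,\lfloor T/L\rfloor\}.$$

The cyclic sequence $(1,\dots,J,1,\dots,J,\dots)$ attains this bound for every $L$.

In a grouped sequence, each module's calls are consecutive. A cut then splits at most one module, so the $L$ windows contain at most $J+L-1$ modules counted with multiplicity. Hence

$$b\lfloor J/L\rfloor\le C_L(\sigma_{\rm grouped})\le b\lceil J/L\rceil .$$

The left side is also the capacity without any reuse. When $r=L$ divides $J$, the cyclic and grouped orders have identical call counts, yet their capacities differ by exactly $L$.

**Real weights.** We now use exact arithmetic and ReLU modules with real weights. The state dimension and each module's numbers of neurons and parameters are at most a fixed, sufficiently large constant $s$. The initial state is affine in $q$.

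Before each call, the first state coordinate is rounded down and clipped to an index $i\in[LN]$. The module receives the state, $i$, and context token $i$. The answer is the second state coordinate, rounded down and clipped to $[N]$.

For an interval $I$, let $n_t(I)$ count the distinct modules visited in $I$ up to call $t$. Define

$$W(I)=\sum_{t\in I}n_t(I),\qquad W_L(\sigma)=\max_{I_1,\dots,I_L}\min_\ell W(I_\ell).$$

Thus $W_1$ is the access area of Liang & Chen.

**Theorem 3** (The access curve restarts at every hop). *There is $c_s>0$ such that the following holds for $N\ge M^2$ and sufficiently large $M$.*

1. *Suppose $T+L\le c_sM$. Solving the task requires $W_L(\sigma)\ge c_sM$, and $W_L(\sigma)\ge4M\log M$ suffices.*
2. *Suppose $L^2\le J\le\sqrt M$. The least number of calls is $\Theta(LM/J)$ over all sequences, and cycling attains it. Over grouped sequences it is $\Theta(L^2M/J)$.*

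At $L=1$, both orders obey the product law $JT\asymp M$. At $J=\sqrt M$ and $L=M^{1/4}$, they need order $M^{3/4}$ and order $M$ calls, respectively.

### 5.1 Proof scheme

**Upper bound.** Each module holds a rotation of the table as a digit string. The state always keeps the string in which the requested entry is closest to the front.

**Lower bound.** We treat the state entering a window as a constant number of additional parameters. Polynomial sign counting then limits the lists that the window can generate. Appendix D gives both arguments.

## 6 Extensions to wide states, errors and generated tokens

**Wide states.** Under (LE), the factor of order $L$ persists beyond (4). Suppose $N\le M$, $m\ge\log(2M)$, $m(T+L)\le N^{1-\gamma}$ for fixed $\gamma>0$, and $w_0$ has $o(S)$ bits. Proposition 5 gives $C_L(\sigma)\ge(\gamma-o(1))S$ as $N\to\infty$.

**Random inputs.** Under (4) and (SR), a design with $C_L(\sigma)<(1-\delta)S$ errs on at least a fraction $\frac12(\delta/4)^L$ of inputs, for all but an $o(1)$ fraction of tables (Appendix C).

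**Generated tokens.** Generating tokens over $r$ forward passes repeats the layer sequence $r$ times. Include their activations in the state. If the enlarged $m$ and $T$ meet the hypotheses of Theorem 1, then (5) forces an untied model to store $(1-\delta)S\max\{1,L/r\}$ bits.

## 7 Discussion

In our model, reuse cannot reduce the cost of storing a table, but it removes the cost of making that table available at several steps. The saving depends on which modules are visited *between* dependent context reads. A single lookup cannot detect this, which is why it does not separate balanced grouped calls from cycles.

**Limitations and future work.** We do not prove the window law for dense softmax attention when the context passes through the layers that hold the table. Condition (SR) requires tables far larger, relative to depth and state size, than those of current models. The sharp constant concerns correctness on all inputs, or the small error rate above. Our task places a context read between lookups. Without such reads, one unrestricted module could perform the whole chain. Finally, the results concern representation and do not describe what training finds.

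## A Constructions

### A.1 Proof of Theorem 1, part 2

Let $v$ be the least multiple of $\log N$ with $2^v\ge JM$, and put $\kappa=\lceil S/v\rceil\le M$. Pack the table entries into the $\kappa$ coefficients of a polynomial $P_F$ over $\mathbb F_{2^v}$. Assign $\min\{\kappa,\lfloor b_j/v\rfloor\}$ field elements to module $j$, using disjoint sets for different modules. The module stores the values of $P_F$ at these points.

We have $v\le2\log(MT)\le m$, so (4) gives $(J+1)v\le2N^c\le\delta S$. A window with $B(I)\ge(1+\delta)S$ therefore visits at least $\kappa$ evaluations. Fix $\kappa$ of them in each window of an optimal partition. By interpolation, every coefficient of $P_F$ is a linear combination of those evaluations, with multipliers independent of $F$.

The state holds $q$, the current pointer, an address, a field accumulator and a call counter. This takes $O(\log(MT))$ bits. The first call of window $\ell$ reads $u_\ell$, forms $a_\ell$ and resets the accumulator. On its first visit in that window, each module adds its terms for the coefficient containing $F(a_\ell)$. The last call extracts $p_\ell$. Since the counter belongs to the state, each module is a single fixed function. □

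### A.2 Proof of Corollary 2

**Lower bound.** By causality, the states of the context tokens at all layers depend only on $(F,X)$. Let $E$ contain these states and all attention-selection weights, so $b_E\le N^3$. A reply lists the selected context positions and their states, and flags any selection of the query token itself. The layer's own weights then determine the new state of the query token.

For fixed $E$, there are at most $R=(LN+2)^{kH}\le N^{2kH}$ replies. Thus (SR) holds, and (5) applies with all $k_j=1$.

**Upper bound.** Give token $i$ the key $(i,i^2)$. The attention query $(2j,-1)$ has score $j^2-(i-j)^2$, so it selects token $j$. Split the table into $J$ blocks of at most $n=\lceil M/J\rceil$ entries.

Each layer reads $u_\ell$ into a scratch coordinate and computes $a_\ell$. It adds $F(a_\ell)$ to an accumulator if that address lies in its block, and then clears the scratch coordinate. The last layer of a cycle moves the accumulator to the pointer and advances $\ell$. A flag prevents changes to the data of context tokens.

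Arrange a block as a square matrix of side $\lceil\sqrt n\rceil$. On integer addresses, $O(\sqrt n)$ ReLUs form one-hot row and column indicators. One linear layer, whose weights are the entries, selects the row. Another $O(\sqrt n)$ ReLUs gate the column. The entries take $\log N$ bits each. All other nonzero weights take $O(\sqrt{JM}\log M)=o(S)$ bits in total. □

## B The lower bound with a light encoder

Put $T'=T+L$. An *idle call* has no weights, receives a constant reply and preserves the state.

**Lemma 4** (Deficient windows). *Suppose $C_L(\sigma)<\beta$. After appending at most $L$ idle calls, the sequence splits into $L$ windows with endpoints $0=t_0<t_1<\dots<t_L$ such that call $t_L$ is idle, and each window without its last call stores fewer than $\beta$ bits.*

*Proof.* Scan the sequence and cut as soon as the current interval reaches $\beta$ bits. There are fewer than $L$ cuts, since otherwise $C_L(\sigma)\ge\beta$. Close the possibly empty remainder with an idle call, and add idle windows as needed. □

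Write $K_\ell(F)$ for the weights used in window $\ell$ before its last call. The read precedes the module in (2). Hence **$K_\ell$, $E$ and $z_{t_{\ell-1}}$ determine every reply in window $\ell$**. For $\ell=L$ they also determine the output.

**Proposition 5.** *Suppose $N\le M$, $m\ge\log(2M)$ and $E=(X,w_0(F))$, where $w_0$ has $b_0$ bits. If the design solves the task, then for every $\epsilon\in(0,1)$,*

$$C_L(\sigma)\ge(1-\epsilon)S-M\log\lambda-b_0-8mT',\qquad \lambda=8mT'/\epsilon^2. \tag{6}$$

*Proof.* Suppose otherwise, and apply Lemma 4 with $\beta$ equal to the right side. Fix $q=0$.

*Step 1. Few positions are biased.* For a nonempty set $\mathcal X$ of contexts, its deficiency is $LN\log M-\log|\mathcal X|$. Call a position *biased* if its entropy, for a uniform element of $\mathcal X$, is below $\log M-\epsilon^2/4$. By subadditivity of entropy, deficiency at most $2mT'$ allows at most $\lambda$ biased positions.

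At an unbiased position, Pinsker's inequality bounds the total variation distance from uniform by $\epsilon/2$. Thus all but $\epsilon M$ values have probability at least $1/(2M)$. Call these values *common*.

*Step 2. Extend the chain through one window.* Fix $F$. Before window $\ell$, we maintain a set $\mathcal X$ such that:

- all its contexts give the same states and replies through call $t_{\ell-1}$;
- they give the same $(u_i,p_i)$ for $i<\ell$;
- the position $X_\ell(p_{\ell-1})$ is unbiased.

Initially $\mathcal X$ contains all contexts.

For each common value $u$, restrict to $X_\ell(p_{\ell-1})=u$. Run window $\ell$, restricting at each call to its most frequent reply, with ties broken lexicographically. Call the resulting set $\mathcal X_u$. The deficiency increases by at most $\log(2M)+m(t_\ell-t_{\ell-1})$, so it never exceeds $2mT'$.

For $\ell<L$, let $\Lambda(u)\subseteq[N]$ consist of the positions of $X_{\ell+1}$ biased in $\mathcal X_u$. For $\ell=L$, let it contain only the network's output on $\mathcal X_u$.

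Suppose some common $u$ has $F(u)\notin\Lambda(u)$. If $\ell<L$, then $\mathcal X_u$ maintains the invariant, and we continue with it. If $\ell=L$, the network errs. For a correct design, every table therefore reaches a window in which $F(u)\in\Lambda(u)$ for all common $u$.

*Step 3. Count the tables.* In that window, the set $\mathcal X$ is determined by $w_0$ and the history of states, replies and pairs $(u_i,p_i)$. Indeed, it is defined by the equations $\mathrm{Read}_t(z_{t-1},(X,w_0))=y_t$ and $X_i(p_{i-1})=u_i$. The history, including $z_{t_{\ell-1}}$ and $\ell$, takes at most $6mT'$ bits.

Together with $w_0$ and $K_\ell$, the history determines all common values and their lists. At most $\lambda^MN^{\epsilon M}$ tables are consistent with those lists. The total number of tables is consequently at most

$$2^{b_0+\beta+6mT'}\lambda^MN^{\epsilon M}=2^{S-2mT'}<2^S,$$

a contradiction. □

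Take $\epsilon=\delta/4$. Under (4) and (LE), each of the three subtracted terms in (6) is at most $\delta S/4$ for large $N$. This proves Theorem 1, part 1, under (LE).

## C The lower bound with sparse reads

### C.1 Facts missing from a window

**Lemma 6.** *Let $K(F)$ take at most $2^{(1-\delta)S}$ values. Let $n,\lambda\ge1$ and $0<\epsilon<1$ satisfy $N^{\delta/2}\ge22\lambda/\epsilon$. Fix a decoder that maps $K$ and at most $\epsilon n$ advice bits to at most $n$ distinct addresses, each with a list of at most $\lambda$ values.*

*For all but a fraction $2^{-\delta S/4}+2\cdot4^{-\epsilon n}$ of tables $F$, there is a set $U\subseteq\mathbb Z_M$ with $|U|\ge\delta M/4$ and the following property. For every advice string, fewer than $\epsilon n$ output addresses $a$ both lie in $U$ and have $F(a)$ in their list.*

*Proof.* Partition each fiber of $K$ as follows. Let $\mathcal F$ be its remaining part, and stop if $|\mathcal F|<2^{3\delta S/4}$. Otherwise choose an inclusion-maximal address set $D$ on which some assignment has relative frequency at least $N^{-\delta|D|/2}$ in $\mathcal F$. The empty set qualifies, so $D$ exists. Remove the tables with this assignment as one part, and give them $U=\mathbb Z_M\setminus D$.

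The leftover tables form a fraction at most $2^{-\delta S/4}$ of all tables. For each removed part,

$$N^{M-|D|}\ge N^{3\delta M/4-\delta|D|/2}.$$

Thus $(1-\delta/2)|D|\le(1-3\delta/4)M$, which gives $|U|\ge\delta M/4$.

By maximality, any assignment to $h\ge1$ addresses of $U$ has probability below $N^{-\delta h/2}$ within the part. Fix the advice and put $h=\lceil\epsilon n\rceil$. The decoder's output is constant on the part. The probability of $h$ correct lists on $U$ is therefore at most

$$\binom nh(\lambda N^{-\delta/2})^h\le\left(\frac{e\lambda}{\epsilon N^{\delta/2}}\right)^h\le8^{-\epsilon n}.$$

Sum over at most $2^{\epsilon n+1}$ advice strings. □

### C.2 Records and candidate lists

Assume (4), (SR) and $C_L(\sigma)<(1-\delta)S$. Take the windows of Lemma 4, and set

$$\epsilon=\frac{(\delta/4)^L}{20L},\quad \lambda=3mT',\quad \Gamma=R^TN^L,\quad g=\lceil M^{1/10}\rceil,\quad n=g^2.$$

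For large $N$, the choice of $c$ gives $\epsilon\ge N^{-\delta/8}$ and $N^{\delta/2}\ge22\lambda/\epsilon$. Also,

$$\lambda,\ \epsilon^{-1},\ N,\ \Gamma,\ b_E\le M^{1/100}. \tag{7}$$

Section C.3 defines, for each window, a decoder that depends only on the design. Fix a table satisfying Lemma 6 for all $L$ decoders, with sets $U_1,\dots,U_L$. All but an $o(1)$ fraction of tables qualify. From now on, $(q,X)$ is uniform.

The *record* after window $\ell$ is

$$\Pi_\ell=(y_1,\dots,y_{t_\ell};\ u_1,p_1,\dots,u_\ell,p_\ell),$$

and $\Pi_0$ is empty. The record omits the query and the states. It has at most $\lambda$ bits. For fixed $X$, it takes at most $\Gamma$ values as $q$ varies, because the pointers determine the $u_i$.

Call $u$ *heavy* for a record $\pi$ if

$$\Pr[u_{\ell+1}=u\mid\Pi_\ell=\pi]>M^{-1/2},$$

and *light* otherwise. An impossible record has no heavy values. Every record has fewer than $\sqrt M$ heavy values, and $u_1$ is always light.

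Let $\Pi_\ell^-$ be the record without $p_\ell$. For $1\le\ell<L$, define

$$\Lambda_\ell=\{p\in[N]:X_{\ell+1}(p)\text{ is heavy for }(\Pi_\ell^-,p)\}.$$

Then $u_{\ell+1}$ is heavy exactly when $p_\ell\in\Lambda_\ell$. Let $\Lambda_L$ contain only the network's output.

The entries of $X_{\ell+1}$ are independent and uniform. A union bound over all possible strings $\Pi_\ell^-$ and all sets of $\lambda$ positions gives

$$\Pr[|\Lambda_\ell|>\lambda]\le2^\lambda N^\lambda M^{-\lambda/2}\le\epsilon. \tag{8}$$

### C.3 A window rarely predicts a missing fact

**Lemma 7.** *For each $\ell$, the event*

$$\mathcal E_\ell=\{u_\ell\text{ is light for }\Pi_{\ell-1},\ \ a_\ell\in U_\ell,\ \ p_\ell\in\Lambda_\ell\}$$

*has probability below $10\epsilon$.*

*Proof.* Suppose otherwise.

*Step 1. Sample many inputs with one record.* Draw $\pi$ from the law of $\Pi_{\ell-1}$. Draw $X^1,\dots,X^g$ independently from the law of $X$ given $\Pi_{\ell-1}=\pi$. Independently, draw an infinite sequence of uniform queries.

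A query *matches* $X^i$ if the resulting input has record $\pi$. Pair each $X^i$ with its first $g$ matching queries. This gives $n$ inputs. Each is marginally uniform, because its query is uniform on the matching set given $(\pi,X^i)$.

*Step 2. Discard a few inputs.* Put $g_0=\lceil g\Gamma/\epsilon^2\rceil=O(gM^{3/100})$. First discard each input whose query comes after position $g_0$ in the sequence.

A fixed context has at most $\Gamma$ records. Hence the fraction of queries matching $X^i$ is below $\epsilon/\Gamma$ with probability at most $\epsilon$. Otherwise, its $g$th match has expected position at most $g\Gamma/\epsilon$. By Markov's inequality, a given input is discarded with probability at most $2\epsilon$.

Next discard each remaining input that shares its address $a_\ell$ with another remaining input. The pointer $p=p_{\ell-1}$ is fixed by $\pi$, so all addresses have the form $q+X^i_\ell(p)$. There are two cases.

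- The inputs use different positions of the query sequence. The probability that any such collision exists is at most $(gg_0)^2/M\le\epsilon$.
- They use the same position. Then two different sampled contexts have the same value $X_\ell(p)$. For a given input, the probability that its value is light and shared is at most $gM^{-1/2}\le\epsilon$.

Finally, discard inputs with $|\Lambda_\ell|>\lambda$. By (8), the expected number of surviving inputs in $\mathcal E_\ell$ is at least $(10-2-1-1-1)\epsilon n=5\epsilon n$. Fix a draw attaining this number.

*Step 3. Describe the sample.* The advice contains:

- the record $\pi$;
- each of the first $g_0$ queries, with the states $z_0,\dots,z_{t_{\ell-1}}$ that it produces when given the replies in $\pi$;
- for each such query, one bit saying whether $F(q+u_i)=p_i$ for all pairs in $\pi$;
- each $X^i$ and its encoding $E(F,X^i)$;
- if $\ell<L$, for each $X^i$ and each of the at most $\Gamma$ values of $\Pi_\ell^-$ occurring with it, that value and its list $\Lambda_\ell$, or a flag that the list is too long.

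By (7), each query takes $O(M^{1/100})$ bits and each context takes $O(M^{3/100})$ bits. The total is $O(gM^{4/100})$. This is at most $\epsilon g^2=\epsilon n$, since $\epsilon g\ge M^{9/100}$.

*Step 4. Decode.* Every sampled context already satisfies $X_i(p_{i-1})=u_i$ for the pairs in $\pi$. A query therefore matches it exactly when the query's bit is set and $\mathrm{Read}_t(z_{t-1},E)=y_t$ for all $t\le t_{\ell-1}$. The decoder checks this and recovers the sampled inputs that use the first $g_0$ queries.

For each input, it computes $u_\ell$ and $a_\ell$ and runs window $\ell$ using $K_\ell$. This yields $\Pi_\ell^-$ and hence its list, or the output if $\ell=L$. It applies the discarding rules and returns the surviving addresses and lists. On malformed advice it returns nothing.

The returned addresses are distinct. At least $5\epsilon n$ of them lie in $U_\ell$ and have $F(a_\ell)$ in their list. This contradicts Lemma 6. □

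### C.4 Completing the proof

The segment $X_\ell$ is independent of $q$ and the earlier segments. Therefore $a_1,\dots,a_L$ are independent and uniform. With probability at least $(\delta/4)^L$, every $a_\ell$ lies in $U_\ell$.

Suppose this happens and no $\mathcal E_\ell$ occurs. Since $u_1$ is light, $p_1\notin\Lambda_1$, and so $u_2$ is light. Continuing gives $p_L\notin\Lambda_L$, which means that the output is wrong. The error probability is thus at least

$$(\delta/4)^L-10L\epsilon=\tfrac12(\delta/4)^L.$$

This proves Theorem 1, part 1, under (SR), and the random-input statement in Section 6. □

## D Proofs for real weights

### D.1 The lower bound for every sequence

We use the following sign-pattern bound. Any $h$ real polynomials of degree at most $D\ge1$ in $v$ variables have at most $(CDh)^v$ sign vectors in $\{-,0,+\}^h$, for an absolute constant $C$ (Warren, 1968; Goldberg & Jerrum, 1995). We apply it successively along the computation, as in Bartlett et al. (2019).

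Suppose $T+L\le c_sM$ and $W_L(\sigma)<c_sM$. Cut the sequence whenever the current interval reaches area $c_sM$. One call adds at most $J\le c_sM$ to the area. We obtain $L$ intervals, some possibly empty, each of area at most $2c_sM$.

Fix $q=0$ and a table $F$. We construct a context that is zero away from the chain. Before window $\ell$, the values $u_1,\dots,u_{\ell-1}$ have been chosen, and the position $X_\ell(p_{\ell-1})$ has not been read.

For each $u\in\mathbb Z_M$, place $u$ at this position and run the window. The earlier computation is unchanged. For $\ell<L$, let $\Lambda(u)$ contain all positions of $X_{\ell+1}$ read up to the end of the window. For $\ell=L$, let it contain the output.

If some $F(u)\notin\Lambda(u)$, choose this $u$. It maintains the invariant when $\ell<L$ and gives an error when $\ell=L$. For a correct network, every table therefore has a window in which $F(u)\in\Lambda(u)$ for all $u$.

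We count these tables. The index $\ell$, the earlier chain and the earlier read positions have $N^{O(T+L)}$ possibilities. Fix them. Treat the entering state, which is common to the $M$ runs, and the weights of the window's modules as real variables.

Once earlier ReLU signs and rounding decisions are fixed in all runs, the next decisions at call $t$ are signs of at most $O_s(MLN)$ polynomials. These have degree $O_s(T)$ and involve $O_s(n_t(I_\ell))$ variables. There are $O_s(1)$ such rounds per call, and $M,L,T\le N$. Including the final rounding, the collection of lists has at most $N^{O_s(W(I_\ell)+1)}$ possibilities.

Each list has at most $T\le M\le\sqrt N$ entries. The number of tables is thus at most

$$N^{M/2+O_s(T+L+c_sM)}=N^{M/2+O_s(c_sM)}.$$

This is below $N^M$ for small enough $c_s$, a contradiction. □

### D.2 The upper bound for every sequence

Give module $j$ an offset $o_j\in\mathbb Z_M$ and the weight

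$$\omega_j=\sum_{i=0}^{M-1}F(o_j+i)N^{-i-1}.$$

Write $d_j(a)=(a-o_j)\bmod M$. The state holds the query, hop number, pointer, address, a word $\omega$, a counter $d$ and a mode. A call acts as follows.

- **Fetch.** Read $X_\ell(p_{\ell-1})$ and form $a_\ell$. Load $(\omega,d)=(\omega_j,d_j(a_\ell))$ and enter decode mode.
- **Decode.** Use $N\omega$ as the read coordinate, so the returned index is the leading digit $i$.
  - If $d=0$, set $p_\ell=i$ and prepare the next fetch, or stop updating when $\ell=L$.
  - Otherwise replace $(\omega,d)$ by $(N\omega-i,d-1)$. Then load the current module's pair if $d_j(a_\ell)$ is smaller than the new counter.

These rules use a constant number of integer comparisons, affine operations and selections between bounded values. Each has an exact constant-size ReLU realization.

If module $j$ is called at time $t$ during hop $\ell$, that hop ends by time $t+d_j(a_\ell)+1$. Let $r_j(I)$ count the calls of $I$ from module $j$'s first visit onward. A hop fetched no later than the first call of $I$ finishes by the end of $I$, provided some visited module has

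$$d_j(a_\ell)<r_j(I)-1. \tag{9}$$

Choose the offsets independently and uniformly. Since $\sum_jr_j(I)=W(I)$, a fixed address fails (9) for all visited modules with probability at most $\exp(-(W(I)-J)/M)$. If $W(I)\ge4M\log M$ and $J,L\le M$, this is below $1/(LM)$. Some choice of offsets therefore works for all addresses in all $L$ windows. This completes part 1 of Theorem 3. □

### D.3 Cyclic and grouped sequences

Assume $L^2\le J\le\sqrt M$.

For the upper bounds, use the modules of Section D.2. With evenly spaced offsets and cyclic calls, every window of $J+\lceil M/J\rceil+1$ calls satisfies (9). This gives $T=O(LM/J)$.

For grouped calls, form $L$ groups of $J'=\lfloor J/L\rfloor$ modules, with evenly spaced offsets in each group. Call each member once, then repeat the group's last member $\lceil M/J'\rceil+1$ times. Call any unused modules once at the end. This gives $T=O(J+LM/J')=O(L^2M/J)$.

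For the lower bounds, first suppose $T+L>c_sM$. Since $L\le M^{1/4}$, we get $T=\Omega(M)$, which implies both claims because $L^2\le J$.

Otherwise, part 1 supplies $L$ windows of area at least $c_sM$. If window $\ell$ visits $\nu_\ell$ modules, it has at least $c_sM/\nu_\ell$ calls. The inequality $\nu_\ell\le J$ gives $T\ge c_sLM/J$. For a grouped sequence, $\sum_\ell\nu_\ell\le J+L-1$, so Cauchy–Schwarz gives

$$T\ge c_sM\sum_\ell\frac1{\nu_\ell}\ge\frac{c_sL^2M}{J+L-1}\ge\frac{c_sL^2M}{2J}.$$

This proves part 2 of Theorem 3. □
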